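# Robustness of Regularized Weighting via a Single Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Weighting fits $k$ models to data by giving each model its own distribution over the data points and penalizing uneven use of the data. The main theorem of Vainsencher, Mannor and Xu about this method states that in clustering, fewer than $n/(22k^2)$ arbitrary outliers among $n$ points cannot pull any center far from the inliers. Their proof describes the optimal weights through Lagrangian duality.

We give a one-page proof from the definition of the loss. It consists of one comparison, in which a single model is swapped for a cluster of inliers, and two uses of the Cauchy–Schwarz inequality. The same argument tolerates $n/(20k)$ outliers, which is the best possible order in $k$, and needs no assumption on class balance.

## 1 Introduction

In $k$-means clustering each point is charged its squared distance to the nearest center, so one distant point can carry a center away. The Regularized Weighting (RW) loss of Vainsencher, Mannor and Xu [1] lets the centers pay a penalty for neglecting points instead. Theorem 2 of [1] shows that this gives a positive breakdown point: a fixed fraction of the data can be placed anywhere, and all centers remain near the other points.

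Our approach is to examine one model while the other $k-1$ are held fixed. At an optimum, that model is at least as good as a model fitted to any one cluster of inliers. This fact bounds both the variance of its distribution and the weight it places on outliers. A distribution with small variance and little weight on outliers has its mean near the inliers, which is the theorem. The argument provides the following.

1. **A shorter proof.** We obtain Theorem 2 of [1], with its constants and its whole parameter range, without a dual problem, a projection onto the simplex, or any description of the optimal weights.

2. **Weaker hypotheses.** The permitted fraction of outliers grows from $1/(22k^2)$ to $1/(20k)$. The inlier clusters may have any sizes, and need only be tight on average.

### 1.1 Relation to previous work

The proof in [1] has three parts. The first establishes strong duality for the choice of weights and analyzes the dual solutions (Theorem 5 and Lemmas 3–5 there), which gives a formula for the optimal average weights (Lemma 2). The second compares the optimum with a balanced solution in order to bound the weight on outliers (Lemmas 7 and 8). The third finds a remote outlier of positive weight and uses the formula to show that the inlier weights would sum to more than one.

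We keep three ideas from that proof: uniform weights on an inlier cluster make a good competitor, the quadratic penalty limits the weight of a small set, and an optimal center is a weighted mean. The change is that we replace one model where [1] replaces all $k$. A comparison of whole solutions controls averages over the models, and passing from those to a single model costs a factor of order $k$. Our comparison avoids this factor. The variance bound it gives removes the first part above entirely and reduces the third to one inequality.

Summing single-swap inequalities over a reference solution is a standard technique in the analysis of local search; see Arya et al. [2] and Kanungo et al. [3]. It is also standard that a variance bound limits how far conditioning can move a mean. This is the statement that bounded variance implies *resilience* in Steinhardt, Charikar and Valiant [4]. We prove everything we use.

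A later paper by the authors of [1] obtains a non-trivial breakdown point for a reweighting scheme [5]. We have consulted only its abstract, which does not mention multiple models. We know of no earlier proof of the clustering theorem other than the one in [1].

## 2 Formulation

The data $X=(x_i)_{i=1}^n$ and the centers $M=(m_j)_{j=1}^k$ lie in a Euclidean space, and $k\ge1$. All norms are Euclidean. Let $\triangle^n\subset\mathbb R^n$ be the probability simplex and $\mathbf u=(1/n,\dots,1/n)$. Each center $m_j$ has a weight vector $\mathbf w_j\in\triangle^n$, and we write $W=(\mathbf w_j)_{j=1}^k$.

**Definition 1** ([1], for clustering). For $\alpha>0$, the *RW loss* is

$$
L_\alpha(X,M,W)=\alpha\|\mathbf u-\mathbf v\|^2+\frac1k\sum_{j=1}^k\sum_{i=1}^n \mathbf w_{j,i}\|x_i-m_j\|^2,
\qquad \mathbf v=\frac1k\sum_{j=1}^k\mathbf w_j .
$$

A *minimizer* is a pair $(M,W)$ minimizing this loss for the given $X$.

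Positivity of $\alpha$ is implicit in [1], whose proof divides by it. It is also necessary: at $\alpha=0$, a model can sit on an outlier and give it full weight at no cost.

The indices $1,\dots,n$ are partitioned into inliers $I$ and outliers $O$. The positions of the outliers are unrestricted.

## 3 Breakdown point in clustering

The result to be proved is the following.

**Theorem 1** (Theorem 2 of [1]). *Suppose the inliers lie in a ball of radius $R$ and $|O|<n/(22k^2)$. Suppose that $k$ balls of radius $r$ cover the inliers, each containing at least $n/(2k)$ of them. If $nr^2\le\alpha\le13nR^2$, then every minimizer $(M,W)$ satisfies $\|m_j-x_i\|\le 6R$ for all $j$ and all $i\in I$.*

We prove it in a stronger form, which involves neither radius.

**Theorem 2.** *Suppose $|O|\le n/(20k)$ and there are points $c_1,\dots,c_k$ with*

$$
\sum_{i\in I}\min_{h}\|x_i-c_h\|^2\le\alpha. \tag{3.1}
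$$

*Then in every minimizer, each center is within distance $\sqrt{\alpha/n}$ of the convex hull of the inliers.*

To deduce Theorem 1, let $c_1,\dots,c_k$ be the centers of the covering balls. The sum in (3.1) is then at most $nr^2\le\alpha$. The convex hull of the inliers has diameter at most $2R$, so for every $j$ and every $i\in I$,

$$
\|m_j-x_i\|\le\sqrt{\alpha/n}+2R\le(\sqrt{13}+2)R\le6R.
$$

To prove Theorem 2, we consider a model whose distribution has variance $V$ and puts weight $p$ on outliers. The swap shows that $V\le(4-20p^2)\alpha/n$. Discarding the outliers moves the mean by at most $\sqrt{pV/(1-p)}$, and this is at most $\sqrt{\alpha/n}$ whatever the value of $p$. Appendix A contains the full proof.

No guarantee of this kind can allow $n/k$ outliers.

**Example 1.** Let $k\ge2$ divide $n$. Place $n/k$ outliers at a point $y$ and all inliers at the origin. Put one center at $y$ with uniform weights on $O$, and the others at the origin with uniform weights on $I$. Then $\mathbf v=\mathbf u$ and the loss is zero. Hence every minimizer has zero loss and $\mathbf v=\mathbf u$, so one of its models gives positive weight to an outlier and has its center at $y$. This holds for every $\alpha>0$, however distant $y$ is.

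## 4 Conclusion

The robustness of RW clustering follows from the optimality of each model given the others. The proof uses nothing more, so Theorem 2 also holds for any solution that cannot be improved by changing a single pair $(m_j,\mathbf w_j)$. The largest fraction of outliers that can always be tolerated under (3.1) lies between $1/(20k)$ and $1/k$. We have not tried to find the best constant.

# Supplementary Material

## A Robustness: proof of Theorem 2

*Proof.* Fix a minimizer and an index $j$. Write $m=m_j$, $\mathbf w=\mathbf w_j$ and $a=\alpha/n$. Let $\mathbf s=k^{-1}\sum_{j'\ne j}\mathbf w_{j'}$, a non-negative vector whose entries sum to $1-1/k$. Since

$$
\|\mathbf u-\mathbf v\|^2=\|\mathbf v\|^2-\frac1n=\Big\|\mathbf s+\frac{\mathbf w}{k}\Big\|^2-\frac1n,
$$

the quantity $kL_\alpha$ equals

$$
F(m,\mathbf w)=\sum_i w_i\|x_i-m\|^2+2\alpha\,\mathbf s^\top\mathbf w+\frac\alpha k\|\mathbf w\|^2
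$$

plus terms that do not involve model $j$. So $(m,\mathbf w)$ minimizes $F$. Call the minimum $F^*$.

**The swap.** Partition $I$ into at most $k$ non-empty clusters $D_h$ by assigning each inlier to a nearest $c_h$. Evaluating $F$ at the center $c_h$ with uniform weights on $D_h$, and multiplying by $|D_h|$, gives

$$
|D_h|\,F^*\le\sum_{i\in D_h}\|x_i-c_h\|^2+2\alpha\sum_{i\in D_h}s_i+\frac\alpha k .
$$

Sum over the clusters, using (3.1) and then $|I|\ge n-n/(2k)$:

$$
|I|\,F^*\le\alpha+2\alpha\Big(1-\frac1k\Big)+\alpha=4a\Big(n-\frac n{2k}\Big)\le4a\,|I|.
$$

Thus $F^*\le4a$.

**The weight on outliers.** Let $V=\sum_i w_i\|x_i-m\|^2$ and $p=\sum_{i\in O}w_i$. By Cauchy–Schwarz, $p^2\le|O|\,\|\mathbf w\|^2\le n\|\mathbf w\|^2/(20k)$. Since $\mathbf s^\top\mathbf w\ge0$,

$$
V+20ap^2\le V+\frac\alpha k\|\mathbf w\|^2\le F^*\le4a. \tag{A.1}
$$

In particular $p<1$, so the point $\mu=(1-p)^{-1}\sum_{i\in I}w_ix_i$ is defined. It lies in the convex hull of the inliers.

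**The shift of the mean.** As $m$ minimizes $F(\cdot,\mathbf w)$, we have $\sum_i w_i(x_i-m)=0$. Let $\chi_i=1$ for $i\in O$ and $\chi_i=0$ for $i\in I$. Then

$$
(1-p)(m-\mu)=\sum_i w_i(\chi_i-1)(x_i-m)=\sum_i w_i(\chi_i-p)(x_i-m).
$$

Since $\sum_i w_i(\chi_i-p)^2=p(1-p)$, Cauchy–Schwarz gives $(1-p)^2\|m-\mu\|^2\le p(1-p)V$. Together with (A.1), this yields

$$
\|m-\mu\|^2\le\frac{pV}{1-p}\le a\,\frac{4p-20p^3}{1-p}\le a.
$$

The last inequality holds because $\tfrac12+\tfrac12+20p^3\ge3\sqrt[3]{5}\,p\ge5p$, by the arithmetic–geometric mean inequality. Hence $\|m_j-\mu\|\le\sqrt{\alpha/n}$. $\square$
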